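# How Sharp Is the Algorithmic Capacity of the Perceptron?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that a binary perceptron *can* store $m$ random patterns falls abruptly as $m$ passes the storage capacity. Efficient algorithms are believed to stop at a smaller, algorithmic capacity. Sharp threshold theorems do not apply to this second transition, because the set of inputs on which an algorithm succeeds need not be monotone.

We prove that the algorithmic transition is sharp, with an optimal bound on its window. Take Gaussian patterns, any set of allowed weights and any nonnegative margin. If an algorithm stores $m$ patterns with probability $\mu$, then $\mathrm{poly}(m/\mu)$ black-box calls to it suffice to store $m-O(\sqrt{m\ln(4/\mu\delta)})$ patterns with probability $1-\delta$. Every pattern is stored, the margin is unchanged, and the bound on the running time does not depend on $\delta$. The polynomial-time capacity is therefore the same for success probability $n^{-O(1)}$ as for $1-e^{-\Omega(n)}$, where $n$ is the dimension. Allowing a small loss in fit or margin, we extend the result to every learning model with bounded loss and to the symmetric and negative-margin binary perceptrons.

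## 1 Introduction

The perceptron is the basic model of a learner memorizing randomly labeled data. After multiplying each point by its label, we are given independent *patterns* $x_1,\dots,x_m\sim N(0,I_n)$. We must find a weight vector $w$ in a prescribed set $\Sigma$ with $\langle x_i,w\rangle\ge\kappa$ for all $i$. The unit sphere gives the spherical perceptron, and $\Sigma=\{\pm1/\sqrt n\}^n$ gives the binary perceptron.

**How sharp is the existence of solutions?** For the sphere and $\kappa=0$, solutions disappear in a window of width $\Theta(\sqrt n)$ around $m=2n$ [Wen62, Cov65]. For binary weights, Krauth and Mézard [KM89] predicted a capacity of about $0.833n$; see [DS19, Hua24] for rigorous work on this value. Sharpness was a problem in its own right. It was settled by Xu [Xu21] and by Nakajima and Sun [NS23], following Talagrand [Tal99].

**How sharp is *efficient* solvability?** Polynomial-time algorithms for binary weights go back to Kim and Roche [KR98] and have been improved several times [ALS22, LSZ25]. Let $\alpha_{\rm poly}$ be the supremum of the loads $m/n$ at which such an algorithm succeeds with probability $1-o(1)$. For $\kappa=0$, the recent work [Reg26] proves $\alpha_{\rm poly}\ge0.7624$ and conjectures its exact value.

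It is not clear from the definition that $\alpha_{\rm poly}$ marks a transition at all. There might be a whole interval of loads on which one instance in a hundred is easy and the rest are hard. Repetition would not help, since the failure probability is over the input. This leaves the following question.

> *If an efficient algorithm succeeds on a small fraction of the instances with $m$ patterns, how many patterns must be given up before an efficient algorithm succeeds on almost all instances?*

For monotone properties, proving sharpness and finding the width of the window are Tasks 2 and 3 in the survey of Perkins [Per24]. To our knowledge, both were open for polynomial-time solvability of the binary perceptron.

### 1.1 Our Results

**Theorem 1.1** (Informal: the algorithmic window). *Fix any weight set and any margin $\kappa\ge0$. An algorithm that stores $m$ Gaussian patterns with probability $\mu$ can be converted into one that stores $m-O(\sqrt{m\ln(4/\mu\delta)})$ Gaussian patterns with probability $1-\delta$, at a $\mathrm{poly}(m/\mu)$ overhead in time.*

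The formal statement is Theorem 3.3. The hidden constant is absolute. The spherical perceptron shows that the dependence on $m$, $\mu$ and $\delta$ cannot be improved (Proposition 3.5).

**Consequences.** Since $\delta$ may be exponentially small, every load below $\alpha_{\rm poly}$ admits a polynomial-time algorithm that fails with probability $e^{-\Omega(n)}$. This algorithm still fits all the data after an adversary flips a small constant fraction of the labels. Above $\alpha_{\rm poly}$, no polynomial-time algorithm maintains even inverse-polynomial success. So any conjectured value of $\alpha_{\rm poly}$, including that of [Reg26], implies this stronger form of hardness.

**Theorem 1.2** (Informal: other models). *For any learning model with losses in $[0,1]$ and any samplable data distribution, the same conversion is possible at the cost of $O(\sqrt{\ln(4/\mu\delta)/m})$ in average training loss. For binary perceptrons with any interval constraint and Gaussian or $\pm1$ patterns, inverse-polynomial success becomes success with probability $1-o(1)$ at any smaller load, at the cost of $n^{-1/20}$ in margin.*

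See Theorems 3.7 and 3.8. We do not compute $\alpha_{\rm poly}$, and our result with no loss in fit or margin needs Gaussian patterns and $\kappa\ge0$.

**Further related work.** General sharp threshold theorems [Fri99] concern the existence of solutions. So do the window bounds for the symmetric perceptron [Alt23, SS23]. Barriers, exact thresholds and hardness at small success probability are known for restricted algorithms, such as stable, Lipschitz or low-degree ones [GKPX22, HS25, HSS26]. We assume nothing about the algorithm. Hirahara and Shimizu [HS23] amplify the success of arbitrary algorithms for planted clique and other problems, by hiding the input at a random place in a larger instance. We apply a similar hiding step to single constraints, so that the instance grows only by a lower-order term.

### 1.2 Technique: Steering an Instance Without Losing a Constraint

Mahloujifar and Mahmoody [MM19], building on [KKR18], showed how to move a sample from a product distribution into a set of measure $\mu$, efficiently and with few changed coordinates. Etesami, Mahloujifar and Mahmoody [EMM20] reduced the number of changes to $O(\sqrt{m\ln(1/\mu\delta)})$, in time $\mathrm{poly}(m/\mu\delta)$. Applied to the success set of an algorithm, this gives the first part of Theorem 1.2 when $\delta\ge1/\mathrm{poly}(m)$.

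It does not give Theorem 1.1, for two reasons. A pattern that is overwritten need not be stored, and an exponentially small $\delta$ costs exponential time. Our main tool, Theorem 3.1, removes both obstacles. It moves the input into the success set using only operations that *strengthen* the instance.

#### 1.2.1 Ideas behind the Proof

We build a list of patterns one at a time. We track the probability $V$ that the algorithm succeeds on a random completion of the list. As in [MM19, EMM20], we look for patterns that raise $V$ noticeably and refuse inputs that lower it too much. As in [EMM20], progress is measured by $\ln V$. Helpful patterns are simply inserted. The difficulty is what to do with a refused input $x$.

1. **Splitting.** Write $x=(x'+x'')/\sqrt2$ with $x',x''$ independent Gaussians, as in Gaussian cloning [BBH18]. A vector that stores both halves stores $x$. We hide the halves among 43 fresh patterns and process all 45 recursively.

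2. **Bounding the recursion.** A refused pattern is atypical, so its descendants may be refused too. But a block of $B$ patterns offers $\binom B2$ hiding places and has only $B$ descendants. With hypercontractivity, this gap gives an exponential tail for the number of splits.

3. **Removing the drift.** Splitting may do more harm than accepting $x$. We try it on a copy of the list and keep the better outcome. The expected loss per input is then of second order, which gives the optimal window.

## 2 Preliminaries

**General notation.** For a list $P$, we write $P\circ z$ for $P$ with $z$ appended. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$. An unmarked norm of a function is its $L^2$ norm under the relevant product measure. All sets and functions are assumed measurable. Algorithms are randomized, and they perform real arithmetic and sample Gaussians at unit cost.

**Notation for perceptrons.** A *perceptron problem* is a set $\Sigma\subseteq\mathbb R^n$ with polynomial-time membership, together with a margin $\kappa\ge0$. A vector $w\in\Sigma$ *stores* $x$ if $\langle x,w\rangle\ge\kappa$.

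**Definition 2.1** (Algorithmic capacities). Consider a family of problems indexed by $n$. The numbers $\alpha_{\rm weak}\ge\alpha_{\rm poly}\ge\alpha_{\exp}$ are the suprema of those $\alpha$ for which some polynomial-time algorithm stores $\lfloor\alpha n\rfloor$ random patterns, for all large $n$, with probability at least $n^{-O(1)}$, $1-o(1)$ and $1-e^{-\Omega(n)}$ respectively.

We use two standard inequalities.

- **Hypercontractivity** [O'D14, Chapter 11]. If $X,Y$ are $\rho$-correlated standard Gaussian vectors with $0\le\rho\le1$, then $\mathbb E[\varphi(X)\varphi(Y)]\le\|\varphi\|_{1+\rho}^2$.
- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $e^k$ with probability at most $e^{-k}$.

### 2.1 Basic Definitions for Splitting

**Definition 2.2** (Splitter). Let $\nu$ be a distribution on $\mathcal Z$, let $B\ge1$ be an integer, and let $0<p\le1/2$. A *$(B,p)$-splitter* is a randomized map $S:\mathcal Z\to\mathcal Z^B$ with the following property. For every set $E$ with $\nu(E)\le p$ and every nonnegative $G\in L^2(\nu^B)$,
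$$\mathbb E_{z\sim\nu}\Big[\mathbf 1_E(z)\,\big(\mathbb E[G(S(z))\mid z]\big)^2\Big]\le\frac{\|G\|^2}{11B}.\tag{1}$$

The *discarding splitter* ignores $z$ and returns one fresh sample from $\nu$. It is a $(1,1/11)$-splitter, since the left side of (1) equals $\nu(E)(\mathbb EG)^2$.

**Definition 2.3** (Covering). The points *covered* by a list $Q$ are defined inductively. Every entry of $Q$ is covered. A point $z$ is covered if all entries of some possible output of $S(z)$ are covered.

## 3 Sharp Algorithmic Thresholds from Steering

We first state the main tool and derive our results from it. Its proof is in Section 4.

**Theorem 3.1** (Steering). *For all $B,p$ there is a constant $C$ such that the following holds. Let $S$ be a $(B,p)$-splitter for $\nu$. Let $f$ be a randomized procedure on $\mathcal Z^m$ that either rejects or accepts with a witness. Suppose it accepts a sample of $\nu^m$ with probability at least $\mu>0$. Let $0<\delta\le1$, and suppose*
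$$\Delta:=\Big\lceil C\sqrt{m\ln(4/\mu\delta)}\Big\rceil<m.$$
*There is an algorithm that is given $m,\mu,\delta$ and independent $x_1,\dots,x_{m-\Delta}\sim\nu$, and uses $\mathrm{poly}(m/\mu)$ steps and calls to $f$, $S$ and a sampler for $\nu$. With probability at least $1-\delta$ it outputs a list $Q\in\mathcal Z^m$, the witness $w$ of an accepting run of $f$ on $Q$, and a set $\mathcal H$ of indices, such that:*

1. ***Covering.*** *The list $Q$ covers every $x_i$.*
2. ***Few omissions.*** *We have $|\mathcal H|\le\Delta$, and the inputs $x_i$ with $i\notin\mathcal H$ form a subsequence of $Q$.*

*With the discarding splitter, the algorithm also has the following property.*

3. ***Forgetting.*** *For each $i$ there is a random variable $w^{(i)}$, independent of $x_i$, that equals $w$ whenever the output has $i\in\mathcal H$.*

### 3.1 The Perceptron with Nonnegative Margin

The *Gaussian splitter* acts on $z\in\mathbb R^n$ as follows. Choose a uniformly random pair $i<j$ from $\{1,\dots,45\}$ and a fresh $g\sim\gamma$. Set
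$$Z_i=(z+g)/\sqrt2,\qquad Z_j=(z-g)/\sqrt2.$$
Fill the other 43 positions of $Z$ with fresh samples from $\gamma$.

**Lemma 3.2.** *The Gaussian splitter is a $(45,10^{-9})$-splitter for $\gamma$.*

*Proof.* For a pair $J=\{i,j\}$ write $Z_J=(Z_i+Z_j)/\sqrt2$. If $z\sim\gamma$, then $Z\sim\gamma^{45}$ is independent of the chosen pair $I$, and $z=Z_I$.

Let $\varphi\ge0$ be bounded and supported on a set $E$ with $\gamma(E)\le p=10^{-9}$. Let $\bar\varphi(Z)$ be the average of $\varphi(Z_J)$ over all $990$ pairs. Then
$$\mathbb E[\varphi(z)G(S(z))]=\mathbb E[\bar\varphi(Z)G(Z)]\le\|\bar\varphi\|\,\|G\|.$$
For $J\ne J'$, the vectors $Z_J$ and $Z_{J'}$ have correlation $0$ or $1/2$. Hypercontractivity and Hölder's inequality give
$$\mathbb E[\varphi(Z_J)\varphi(Z_{J'})]\le\|\varphi\|_{3/2}^2\le p^{1/3}\|\varphi\|^2.$$
Hence
$$\|\bar\varphi\|^2\le\Big(\frac1{990}+\frac1{1000}\Big)\|\varphi\|^2\le\frac{\|\varphi\|^2}{11\cdot45}.$$
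Taking the supremum over such $\varphi$ of unit norm proves (1). ∎

**Theorem 3.3** (The algorithmic window). *There is an absolute constant $C$ such that the following holds for every perceptron problem. Suppose an algorithm $A$ stores $m$ Gaussian patterns with probability at least $\mu$. Let $0<\delta\le1$ and $\Delta=\lceil C\sqrt{m\ln(4/\mu\delta)}\rceil<m$. Then an algorithm with $\mathrm{poly}(m/\mu)$ calls to $A$ and $\mathrm{poly}(nm/\mu)$ further time stores $m-\Delta$ Gaussian patterns with probability at least $1-\delta$.*

*Proof.* Let $f$ run $A$ on its input list. It accepts, with the output $w$ as witness, if $w\in\Sigma$ and $w$ stores the whole list. Apply Theorem 3.1 with the Gaussian splitter.

If $w$ stores all entries of an output $Z$ of $S(z)$, then for the hidden pair $\{i,j\}$,
$$\langle z,w\rangle=\frac{\langle Z_i,w\rangle+\langle Z_j,w\rangle}{\sqrt2}\ge\sqrt2\,\kappa\ge\kappa.$$
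By induction, $w$ stores every point covered by $Q$. In particular it stores every input. ∎

**Corollary 3.4.** *For every family of perceptron problems, $\alpha_{\rm weak}=\alpha_{\rm poly}=\alpha_{\exp}$. Moreover, for every $\alpha'<\alpha_{\rm weak}$ there is an $\eta>0$ with the following property. Some polynomial-time algorithm stores $\lfloor\alpha'n\rfloor$ patterns with probability $1-e^{-\Omega(n)}$, even after an unbounded adversary inspects them and negates up to $\eta n$ of them.*

*Proof.* Take an algorithm with success probability $\mu=n^{-O(1)}$ at some load $\alpha>\alpha'$. Apply Theorem 3.3 with $m=\lfloor\alpha n\rfloor$ and $\delta=e^{-cn}$. If $c>0$ is small and $n$ is large, then $m-\Delta\ge\alpha'n$. Pad the input with fresh patterns. This proves the first statement.

Negating a fixed set of patterns preserves their distribution. For small $\eta$, the adversary has at most $e^{cn/2}$ sets to choose from. A union bound gives failure probability at most $e^{-cn/2}$. ∎

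**Proposition 3.5** (Optimality). *There is a constant $c>0$ such that the following holds for the unit sphere, $\kappa=0$, all large $n$ and all $\mu,\delta\in[e^{-cn},c]$. For some $m\in[2n,3n]$, a solution exists for $m$ patterns with probability at least $\mu$. For $m-\lfloor c\sqrt{m\ln(1/\mu\delta)}\rfloor$ patterns, one exists with probability less than $1-\delta$.*

*Proof.* By [Wen62], a solution exists for $m$ patterns with probability $q(m)=\Pr[\mathrm{Bin}(m-1,1/2)\le n-1]$. Standard lower bounds on binomial tails give constants $c_0,C_0>0$ with
$$\min\{q(2n+j),\,1-q(2n-j)\}\ge c_0e^{-C_0j^2/n}\qquad(0\le j\le n/10).$$
So $q(2n+j)\ge\mu$ for some $j=\Omega(\sqrt{n\ln(1/\mu)})$. Likewise $q(2n-j')<1-\delta$ for some $j'=\Omega(\sqrt{n\ln(1/\delta)})$. Take $m=2n+j$. ∎

In this example linear programming finds a solution whenever one exists. Thus no reduction, however slow, improves the order of $\Delta$ in Theorem 3.3.

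**Remark 3.6** (Unbounded algorithms). Let $M^*$ be the length of the longest storable prefix of an infinite sequence of Gaussian patterns. Take $A$ to be an exact solver and $\mu=\Pr[M^*\ge m]$. Then, for every weight set and all integers $0<j<m$,
$$\Pr[M^*\ge m]\cdot\Pr[M^*<m-j]\le4\exp\big(-j^2/(C^2m)\big).$$

### 3.2 Other Learning Models

**Theorem 3.7** (Bounded losses). *Let $\nu$ be efficiently samplable and let $\ell(h,z)\in[0,1]$ be an efficiently computable loss. Suppose that, on $m$ samples from $\nu$, an algorithm $A$ outputs a hypothesis of total training loss at most $\Lambda$ with probability at least $\mu$. Then $\mathrm{poly}(m/\mu)$ calls to $A$ suffice to reach total training loss $\Lambda+O(\sqrt{m\ln(4/\mu\delta)})$ on $m$ samples, with probability at least $1-\delta$.*

*Proof.* Let $f$ accept when the output of $A$ has total loss at most $\Lambda$. If $\Delta\ge m$ there is nothing to prove. Otherwise apply Theorem 3.1, with the discarding splitter, to the first $m-\Delta$ samples. All but $2\Delta$ of the $m$ samples form a subsequence of $Q$. Each of the others adds at most $1$ to the loss. ∎

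For a nonempty closed interval $U$, possibly unbounded, say that $\sigma\in\{\pm1\}^n$ *$U$-stores* $x$ if $\langle x,\sigma\rangle/\sqrt n\in U$. Let $U^\varepsilon$ be the closed $\varepsilon$-neighborhood of $U$.

**Theorem 3.8** (Interval constraints). *Let the entries of the patterns be i.i.d. standard Gaussian or uniform in $\{\pm1\}$. Suppose a polynomial-time algorithm $U$-stores $\lfloor\alpha n\rfloor$ patterns with probability $n^{-O(1)}$ for all large $n$. Then for each $\alpha'<\alpha$, a polynomial-time algorithm $U^\varepsilon$-stores $\lfloor\alpha'n\rfloor$ patterns, where $\varepsilon=n^{-1/20}$, with probability $1-\exp(-n^{\Omega(1)})$.*

*Proof.* We reserve a few coordinates to repair the omitted patterns, in the spirit of [KR98]. Put $s=\lceil n^{4/5}\rceil$, $n_0=n-s$ and $\omega=n^{1/100}$. Write $x_i=(g_i,h_i)\in\mathbb R^{n_0}\times\mathbb R^s$.

We repeatedly use the sub-Gaussian bound $\Pr[|\langle v,h\rangle|>\omega\|v\|_2]\le2e^{-\omega^2/2}$, for a fixed $v$ and a vector $h$ of i.i.d. entries as above. Apart from the steering step, the proof excludes polynomially many events of probability $e^{-\Omega(\omega^2)}$ each.

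*Steering.* Apply Theorem 3.1 with the discarding splitter to the $g_i$, with $m=\lfloor\alpha n_0\rfloor$ and $\delta=e^{-\omega}$. Then $\Delta=O(n^{0.505})$, so $m-\Delta\ge\alpha'n$, and we pad the input as needed. We obtain $\sigma\in\{\pm1\}^{n_0}$ that $U$-stores $g_i$ for all $i\notin\mathcal H$. By the forgetting property, $|\langle g_i,\sigma\rangle|\le\omega\sqrt n$ for all $i\in\mathcal H$.

*Fractional repair.* Fix $u\in U$. Set $b_i=u\sqrt{n_0}-\langle g_i,\sigma\rangle$ for $i\in\mathcal H$, and $b_i=0$ otherwise. Then $\|b\|_\infty=O(n^{0.51})$ and $\|b\|_2\le n^{0.77}$. The vector $b$ is independent of the $h_i$. Define
$$y=\frac1s\sum_ib_ih_i,\qquad y^{(j)}=y-\frac{b_jh_j}s.$$
All coordinates of $y$ and of each $y^{(j)}$ have absolute value at most $\omega\|b\|_2/s\le1$. Since $y^{(j)}$ is independent of $h_j$, we get $|\langle h_j,y^{(j)}\rangle|\le\omega\sqrt s$. Bernstein's inequality gives $\big|\|h_j\|_2^2-s\big|\le\omega\sqrt s$. Hence $\langle h_j,y\rangle=b_j+O(\omega\sqrt s)$ for all $j$.

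*Rounding.* Draw $\sigma'\in\{\pm1\}^s$ with independent coordinates and mean $y$. Hoeffding's inequality gives $|\langle h_j,\sigma'-y\rangle|\le\omega\|h_j\|_2$. Thus, for every $j$,
$$\frac{\langle x_j,(\sigma,\sigma')\rangle}{\sqrt n}=\beta u_j+O(n^{-0.09}),\qquad\text{where }\beta=\sqrt{n_0/n}\text{ and }u_j\in U.$$
Finally, $\beta u_j+(1-\beta)u\in U$ and $1-\beta=O(n^{-1/5})$. So the distance to $U$ is at most $n^{-1/20}$ for large $n$. ∎

For $U=[-\kappa,\kappa]$, or for $U=[\kappa,\infty)$ with $\kappa$ of either sign, $\alpha_{\rm poly}$ is monotone in $\kappa$. Theorem 3.8 gives $\alpha_{\rm weak}=\alpha_{\rm poly}$ at each of its continuity points, and hence for all but countably many $\kappa$.

## 4 Product Distributions Can Be Steered by Insertions and Splits

We now prove Theorem 3.1. We first assume two oracles with exact promises, and then implement them by sampling.

For a list $P$ of length at most $m$, let $V(P)$ be the probability that $f$ accepts $P$ completed to length $m$ by fresh samples. For a longer list, let $V(P)$ be the value of its first $m$ entries. When $V(P)>0$, define the *gain*
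$$r_P(z)=\ln\frac{V(P\circ z)}{V(P)},\qquad\text{so that}\qquad\mathbb E_{z\sim\nu}\big[e^{r_P(z)}\big]=1.$$

**Parameters.** The following constants depend only on $B$ and $p$:
$$\theta=\frac6p,\quad a=(\theta+2)B,\quad M=\sum_{d\ge0}a^2(d+1)^2e^{(d+1)/2}\,2^{1-d},\quad C_1=\max\{2M+3,\,5a\}.$$
The series converges because $e^{1/2}<2$. Put $C=2C_1$ and
$$L=\ln\frac2\mu,\quad k=\ln\frac4{\mu\delta},\quad D=C_1\sqrt{mk},\quad\tau=\frac LD,\quad\lambda=\sqrt{\frac km}.$$
Then $\Delta=\lceil2D\rceil$. Since $L\le k$ and $2D<m$, we have $\tau\le\lambda\le1/(10a)$. In particular $\theta\tau\le1$ and $1\le k<m$.

### 4.1 Steering with Promised Oracles

**Definition 4.1** (Oracles). A list $P$ with $V(P)>0$ is *stable* if
$$\mathbb E_{z\sim\nu}\big[e^{\min\{r_P(z),\,2\tau\}}\big]\ge1-\tau^2.$$
The answers of the following oracles depend only on their arguments and on fresh coins.

- $\mathsf{Improve}(P)$ returns either a point $z$ with $r_P(z)\ge\tau$ or the symbol $\bot$. It returns $\bot$ only if $P$ is stable.
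- $\mathsf{Test}(P,z,t)$ accepts or rejects. It accepts only if $r_P(z)\ge-t-\tau^2$, and rejects only if $r_P(z)\le-t$.

**Construction 4.2** (The steering algorithm). The *state* is a list $P$, initially empty, and a *charge* $c$, initially $0$.

$\mathsf{Stabilize}$: While $\mathsf{Improve}(P)$ returns a point, append it to $P$ and add $1$ to $c$. We call this an *insertion*.

$\mathsf{Absorb}(z)$:

1. Run $\mathsf{Stabilize}$.
2. If $\mathsf{Test}(P,z,\theta\tau)$ accepts, append $z$ to $P$.
3. Otherwise *split*: add $B$ to $c$, draw $(z_1,\dots,z_B)\gets S(z)$, and run $\mathsf{Absorb}(z_1),\dots,\mathsf{Absorb}(z_B)$ in order.

*Round $i$*, for $i=1,\dots,m-\Delta$:

1. Run $\mathsf{Stabilize}$.
2. Run $\mathsf{Absorb}(x_i)$ on a copy of the state. Let $N_i$ be the total number of splits it makes, and put $t_i=a\tau(N_i+1)$.
3. If $\mathsf{Test}(P,x_i,t_i)$ accepts, append $x_i$ to $P$ and discard the copy. Otherwise replace the state by the copy.

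Let $\mathcal H$ be the set of $i$ for which both tests on $x_i$ reject. After the last round, run $f$ on $\lceil4k/\mu^2\rceil$ independent completions of $P$ to length $m$. Output an accepted completion $Q$, its witness and $\mathcal H$. If there is none, fail.

Every list reached has positive value. Each run of $\mathsf{Stabilize}$ terminates, because an insertion raises $\ln V$ by at least $\tau$ and $V\le1$. The main step is to bound the recursion.

**Claim 4.3** (Few splits). *Run $\mathsf{Absorb}(z)$ from any list of positive value, with $z\sim\nu$. Its total number $N$ of splits satisfies $\Pr[N\ge d]\le2^{1-d}$ for every integer $d\ge0$.*

*Proof.* For a stable list $P$, let $E_P=\{z:r_P(z)\le-\theta\tau\}$ and $q=\nu(E_P)$. Stability gives $1-\tau^2\le qe^{-\theta\tau}+(1-q)e^{2\tau}$. Therefore
$$q\le\frac{e^{2\tau}-1+\tau^2}{e^{2\tau}-e^{-\theta\tau}}\le\frac{3\tau}{\theta\tau/2}=p.\tag{2}$$

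Let $\mathsf{Absorb}_0$ do nothing. Let $\mathsf{Absorb}_d$ be $\mathsf{Absorb}$ with its recursive calls replaced by $\mathsf{Absorb}_{d-1}$. Define $F^d_P(z)$ as the expectation of $2^{\#\text{splits}}$ when $\mathsf{Absorb}_d(z)$ is run from $P$, with $z$ held fixed. Put $K=\sqrt{1+1/B}$. We show by induction on $d$ that
$$\|F^d_P\|\le K\quad\text{for every list }P\text{ of positive value}.\tag{3}$$
This holds for $d=0$. Assume it for $d-1$.

*A sequence of calls.* Let $G^j_P(z_1,\dots,z_j)$ be the expectation of $2^{\#\text{splits}}$ when $\mathsf{Absorb}_{d-1}$ is run on $z_1,\dots,z_j$ in order, starting from $P$. Suppose the first call makes $N'$ splits and ends with the list $P'$. The law of $(N',P')$ depends on $z_1$ but not on $z_2,\dots,z_j$, and
$$G^j_P(z_1,\dots,z_j)=\mathbb E_{N',P'}\big[2^{N'}G^{j-1}_{P'}(z_2,\dots,z_j)\big].$$
Suppose $\|G^{j-1}_{P'}\|\le K^{j-1}$ for all $P'$. By Minkowski's integral inequality, the $L^2$ norm of the right side in $(z_2,\dots,z_j)$ is at most $F_P^{d-1}(z_1)K^{j-1}$. Taking the norm in $z_1$ gives $\|G^j_P\|\le K^j$. Starting from $G^0_P=1$, we obtain
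$$\|G^B_P\|^2\le(1+1/B)^B\le e.\tag{4}$$

*One more level.* The initial run of $\mathsf{Stabilize}$ in $\mathsf{Absorb}_d(z)$ does not read $z$. Condition on the stable list $R$ that it produces, and let $F(z)$ be the conditional expectation of $2^{\#\text{splits}}$.

If $z\notin E_R$, the test accepts and $F(z)=1$. If $z\in E_R$, then $F(z)\le2\,\mathbb E[G^B_R(S(z))\mid z]$, because $G^B_R\ge1$. By (1), (2) and (4),
$$\|F\|^2\le1+\frac{4e}{11B}\le K^2.$$
Averaging over $R$ and using Minkowski's inequality once more proves (3).

Finally, with the same coins, $\mathsf{Absorb}$ and $\mathsf{Absorb}_d$ agree until a call is made at recursion depth $d$. By then both have made at least $d$ splits. So $\Pr[N\ge d]$ is the same for both procedures. By Markov's inequality and (3), it is at most $K2^{-d}\le2^{1-d}$. ∎

Define the *potential* of a state by
$$\Psi=\ln V(P)-\tau c.$$
Both terms are nonpositive, so a lower bound on $\Psi$ controls both the value and the charge. Let $\Psi_i$ be the potential after round $i$. We have $\Psi_0\ge-L$.

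**Claim 4.4** (Cost of absorbing). *Suppose $\mathsf{Absorb}(z)$ makes $N$ splits. At no time during the call is $\Psi$ more than $a\tau(N+1)$ below its starting value. The final list covers $z$. The length of the list grows by at most one more than the charge does.*

*Proof.* Insertions do not decrease $\Psi$, and each split decreases it by $B\tau$. The recursion tree has $1+(B-1)N$ leaves. Each leaf appends one point, whose gain is at least $-\theta\tau-\tau^2\ge-(\theta+1)\tau$. The total decrease is therefore at most $(\theta+2)B\tau(N+1)$.

Covering follows by induction on the tree. With $I$ insertions, the length grows by $I+1+(B-1)N$ and the charge grows by $I+BN$. ∎

**Claim 4.5** (The potential stays high). *With probability at least $1-2e^{-k}$, we have $\Psi_i\ge-2L$ and $t_i\le L$ for every round $i$.*

*Proof.* Condition on the history through step 1 of round $i$. The current list $P$ is stable, and $x_i\sim\nu$ is independent of this history. Put $r=r_P(x_i)$ and
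$$Y_i=\max\big\{\min\{r,2\tau\},\,-t_i\big\}.$$
If the test in step 3 accepts, the potential changes by $r$, and $r\ge-t_i-\tau^2$. If it rejects, then $r\le-t_i$, so $Y_i=-t_i$. In that case Claim 4.4 shows that the change is at least $-t_i$. Step 1 does not decrease the potential, so in both cases
$$\Psi_i-\Psi_{i-1}\ge Y_i-\tau^2.\tag{5}$$

Let $W_i=Y_i/\tau$. Then $|W_i|\le a(N_i+1)$, and Claim 4.3 gives
$$\mathbb E\big[W_i^2e^{|W_i|/(2a)}\big]\le M.$$
By stability and the inequality $e^y\le1+y+y^2$ for $y\le1$,
$$1-\tau^2\le\mathbb E[e^{Y_i}]\le1+\tau\,\mathbb E[W_i]+\tau^2M.$$
Thus $\mathbb E[W_i]\ge-(M+1)\tau$. Now use $e^x\le1+x+x^2e^{|x|}$ and $\tau\le\lambda\le1/(2a)$ to get
$$\mathbb E[e^{-\lambda W_i}]\le1+(M+1)\lambda\tau+M\lambda^2\le e^{(2M+1)\lambda^2}.$$

It follows that $\exp\big(-\lambda\sum_{j\le i}W_j-(2M+1)\lambda^2i\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-k}$, for all $i$,
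$$\sum_{j\le i}W_j\ge-\frac k\lambda-(2M+1)\lambda m=-(2M+2)\sqrt{mk}.$$
Also $\tau m\le\sqrt{mk}$. Summing (5) therefore gives
$$\Psi_i\ge-L-\tau(2M+3)\sqrt{mk}\ge-2L.$$

It remains to bound the $t_i$. The event $t_i>L$ means $N_i+1>D/a$. By Claim 4.3, it occurs in some round with probability at most $4m\,2^{-D/a}$. This is at most $e^{-k}$, because $D/a\ge5\sqrt{mk}$ and $k+\ln(4m)\le3\sqrt{mk}$. ∎

Let $\mathcal G$ be the event in Claim 4.5. On $\mathcal G$, Claim 4.4 shows that every state visited, including the copies, has $\Psi\ge-3L$. So every such state has $V(P)\ge e^{-3L}$ and $c\le3D$. All thresholds passed to $\mathsf{Test}$ are at most $L$.

A round with $I$ insertions and $N$ splits makes $I+2(1+BN)+2$ oracle calls. On $\mathcal G$ this is at most $6D+4\le7m$. The whole run then makes at most $T=7m^2$ oracle calls.

### 4.2 Polynomial-time Steering with Sampled Oracles

Say that an oracle call is *in range* if $V(P)\ge e^{-3L}$ and, in the case of $\mathsf{Test}$, $-2\tau\le t\le L$.

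**Claim 4.6.** *For every $\zeta\in(0,1/2)$, both oracles have implementations that use $\mathrm{poly}(m/\mu,\ln(1/\zeta))$ samples and calls to $f$. On a call in range, they keep their promises with probability at least $1-\zeta$.*

*Proof.* We start with $\mathsf{Test}$. Using random completions, compute estimates $\tilde V(P)$ and $\tilde V(P\circ z)$ with additive error at most $\xi=\tau^2e^{-4L}/100$. Since $1/\tau\le m$ and $e^L=2/\mu$, Hoeffding's inequality gives the stated cost. Accept if and only if
$$\tilde V(P\circ z)\ge e^{-t-\tau^2/2}\,\tilde V(P).$$
Put $v=e^{-t}V(P)\ge e^{-4L}$. The two errors shift this comparison by at most $3\xi\le\tau^2v/30$. On acceptance,
$$V(P\circ z)\ge(e^{-\tau^2/2}-\tau^2/30)\,v\ge e^{-\tau^2}v.$$
On rejection,
$$V(P\circ z)\le(e^{-\tau^2/2}+\tau^2/30)\,v\le v.$$
These are the two promises.

For $\mathsf{Improve}$, draw $J=\lceil e^{3L}\tau^{-2}\ln(2/\zeta)\rceil$ samples $z\sim\nu$. Run $\mathsf{Test}(P,z,-2\tau)$ on each, with error probability $\zeta/(2J)$. Return the first accepted sample, or $\bot$ if there is none.

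Suppose all these tests keep their promises. Then an accepted sample has gain at least $2\tau-\tau^2\ge\tau$, and every sample with gain above $2\tau$ is accepted. If $P$ is not stable, then $\mathbb E[(e^{r_P}-e^{2\tau})_+]>\tau^2$. Since $e^{r_P}\le e^{3L}$, this gives $\nu\{r_P>2\tau\}\ge\tau^2e^{-3L}$. All $J$ samples miss this set with probability at most $\zeta/2$. ∎

*Proof of Theorem 3.1.* Run Construction 4.2 with these implementations and $\zeta=e^{-k}/T$. Fail if more than $T$ oracle calls are needed. Since $k<m$, the cost is $\mathrm{poly}(m/\mu)$.

*Reduction to promised oracles.* For the analysis, define *corrected* oracles. They run the implementations and overwrite any answer that breaks a promise with a valid answer. For $\mathsf{Test}$, one of the two answers is always valid. For $\mathsf{Improve}$, use $\bot$ if $P$ is stable, and otherwise a sample of $\nu$ conditioned on $r_P>2\tau$.

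The corrected oracles satisfy Definition 4.1, so Section 4.1 applies to the corrected run. The probability that one of its first $T$ calls is in range and is overwritten is at most $T\zeta=e^{-k}$. On $\mathcal G$ there are at most $T$ calls, all in range. Thus, with probability at least $1-3e^{-k}$, the event $\mathcal G$ holds and the actual run equals the corrected run.

*Properties 1 and 2.* In that case the final state has $\Psi\ge-2L$. So $c\le2D\le\Delta$ and $V(P)\ge\mu^2/4$. By Claim 4.4, $P$ covers every input and has length at most $(m-\Delta)+c\le m$.

Each $i\in\mathcal H$ contributes a split to the final charge, so $|\mathcal H|\le\Delta$. Every other input is appended to $P$ in its own round. All the final completions are rejected with probability at most $e^{-k}$. The total failure probability is at most $4e^{-k}=\mu\delta\le\delta$.

*Property 3.* Give the two tests on $x_i$ their own coins. Consider the run that takes both of their answers to be "reject" and otherwise uses the same inputs and coins. The discarding splitter ignores its argument, so this run never reads $x_i$. It coincides with the actual run whenever $i\in\mathcal H$. Let $w^{(i)}$ be its witness, or a fixed default if it fails. ∎

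## 5 Conclusion and Some Questions

For Gaussian patterns and nonnegative margin, the window of efficient solvability is at most a constant factor wider than the window in Cover's spherical problem, whatever the weight set. In particular, the polynomial-time capacity of the binary perceptron does not depend on the required success probability, from inverse polynomial up to exponentially close to one.

**Exact constraints in other models.** Theorem 3.8 gives up $n^{-1/20}$ in margin. Can this loss be removed for the symmetric perceptron, for negative margins, or for $\pm1$ patterns? By Theorem 3.1, it would be enough to find a splitter whose output constraints imply its input constraint.

**Labels from a teacher.** Our algorithm estimates $V$ by sampling completions of the instance. This is not available when the labels come from an unknown teacher. Does the number of examples needed to recover a binary teacher in polynomial time have an equally narrow window?
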